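\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ED}{\mathrm{EDdegree}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Structured Low-Rank Approximation in the Frobenius Norm:\\
Exact Degrees for All Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
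\maketitle

\begin{abstract}\noindent
We count the complex critical points of the Frobenius distance from a generic
matrix to the matrices of rank at most $r$ in a generic linear or affine space.
The answer is an explicit formula, valid for every format, rank and codimension,
for both rectangular and symmetric matrices. It differs from the count for
generic weights by a sum over varieties of isotropic matrices, with binomial
multiplicities. The case of corank one was conjectured by Ottaviani,
Spaenlehauer and Sturmfels.
\end{abstract}

\section{Introduction}

Given a data matrix $u$, a weight matrix $\Lambda=(\lambda_{ij})$ and a linear or
affine space $\cL$ of matrices, {\em structured low-rank approximation} asks us to
\begin{equation}\label{eq:problem}
\text{minimize}\quad \sum_{i=1}^m\sum_{j=1}^n\lambda_{ij}(x_{ij}-u_{ij})^2
\quad\text{subject to}\quad x\in\cL\ \text{ and }\ \rank(x)\le r .
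\end{equation}
Our matrices lie in a space $V$ of dimension $N$. This is either $\C^{m\times n}$
with $2\le m\le n$ (the {\em rectangular case}) or the space of symmetric
$m\times m$ matrices (the {\em symmetric case}, where $n=m$ and $\Lambda$ is
symmetric). We fix $1\le r\le m-1$, write $X_r\subset V$ for the variety of
matrices of rank $\le r$, and put $\cL_{\le r}=\cL\cap X_r$.

The {\em Euclidean distance degree} $\ED_\Lambda(\cL_{\le r})$ is the number of
nonzero complex critical points of \eqref{eq:problem} on the smooth locus of
$\cL_{\le r}$, for generic $u$; see \cite{DHOST}. It tells a user of exact methods
when all critical points have been found. The subscript ``gen'' refers to generic
weights, and the subscript $\one$ to the Frobenius norm, where all
$\lambda_{ij}=1$. For $\cL=V$ the singular value decomposition gives
$\ED_\one(X_r)=\binom mr$; see \cite{DHOST,DLOT}.

Ottaviani, Spaenlehauer and Sturmfels \cite{OSS} studied \eqref{eq:problem} for
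generic $\cL$ of codimension $s$. For generic weights they expressed the ED degree
through the polar degrees $\delta_\ell(X_r)$. Their Theorem~3.4 evaluates it in
rank one and corank one, and a computer script handles the other ranks. Formulas
for these polar degrees in all ranks are given by Zhang \cite{Zh1,Zh2}. The
Frobenius norm is harder, because its isotropic quadric is not transversal to
$X_r$. For this norm, \cite[(3.5)]{OSS} conjectures a formula in corank one. For
intermediate ranks that paper has Gr\"obner basis computations in the format
$4\times4$, but no conjecture.

The gap between the two ED degrees has since been studied in general. Aluffi and
Harris \cite{AH} described it by Segre classes. Maxim, Rodriguez and Wang computed
it for smooth varieties by vanishing cycles, and this settles linear sections in
rank one \cite[Corollary 3.5]{MRW1}. In 2026 they extended their method to singular
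varieties \cite[Theorem 1.7 and Corollary 1.9]{MRW2}. They show that the gap is an
integer combination of generic ED degrees of closures of strata. The coefficients
are defined by Milnor fibers, Euler obstructions and complex links. They are not
determined there for the varieties $X_r$, and the conjecture of \cite{OSS} is
listed as a potential application \cite[\S4.1]{MRW2}.

We solve the problem for generic $\cL$ in every rank. For $1\le k\le m/2$ let
\[
Z_k\,=\,\{\,x\in V:\ xx^T=0,\ \ x^Tx=0,\ \ \rank(x)\le k\,\}.
\]
We call these matrices {\em isotropic}, because their row and column spaces are.
Our main result, Theorem~\ref{thm:main}, states that for a generic linear or
affine space $\cL$ of codimension $s$,
\begin{equation}\label{eq:intro}
\ED_{\rm gen}(\cL_{\le r})-\ED_\one(\cL_{\le r})\;=\;
\sum_{k=1}^{\min(r,m-r)}\binom{m-2k}{r-k}\sum_{\ell\ge s}\delta_\ell(Z_k).
\end{equation}
Theorem~\ref{thm:coeff} writes each $\delta_\ell(Z_k)$ and $\delta_\ell(X_r)$ as a
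coefficient of an explicit rational function. In rank one and corank one only the
term $k=1$ occurs. The singular varieties $Z_2,Z_3,\ldots$ appear for the
intermediate ranks. We do not treat special subspaces $\cL$, such as Hankel or
Sylvester matrices, or the zero patterns studied in \cite{KST}.

Section~2 reduces the count, for linear and affine sections alike, to the study of
one divisor. Section~3 finds the components of that divisor and their
multiplicities, which proves \eqref{eq:intro}. Section~4 computes the polar
degrees and derives closed forms and a bound that is independent of $n$. Two
examples show the result at work.

\begin{example}\label{ex:442}
Take $4\times4$ matrices and $r=2$. The multiplicities of $Z_1$ and $Z_2$ in
\eqref{eq:intro} are $2$ and $1$. Our formulas give
\[
\begin{array}{c|cccccccccccc}
s&0&1&2&3&4&5&6&7&8&9&10&11\\ \hline
\delta_s(X_2)&0&0&0&20&80&176&256&286&256&176&80&20\\
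\delta_s(Z_1)&24&64&96&72&24&0&0&0&0&0&0&0\\
\delta_s(Z_2)&0&48&160&272&224&80&0&0&0&0&0&0\\ \hline
\ED_\one,\ \text{linear}&6&54&230&582&978&1170&1074&818&532&276&100&20\\
\ED_\one,\ \text{affine}&6&54&230&582&998&1250&1250&1074&818&532&276&100
\end{array}
\]
For $s\ge1$ the last row agrees with the Gr\"obner basis computations in
\cite[Table 2.3]{OSS}. The entry printed there for $s=0$ is $4$; it should be
$\binom42=6$. \hfill$\diamondsuit$
\end{example}

\begin{example}\label{ex:sym}
For symmetric $4\times4$ matrices and $r=2$ the multiplicities are the same, and
\[
\begin{array}{c|ccccccc}
s&0&1&2&3&4&5&6\\ \hline
\delta_s(X_2)&0&0&10&30&42&30&10\\
\delta_s(Z_1)&12&16&8&0&0&0&0\\
\delta_s(Z_2)&0&12&20&12&0&0&0\\ \hline
\ED_\one,\ \text{linear}&6&30&74&100&82&40&10
\end{array}
\]
The first entry is $122-2\cdot36-44=\binom42$, as the spectral theorem requires.
\hfill$\diamondsuit$
\end{example}

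\section{Linear and Affine Sections}

In this section $V$ is any complex vector space of dimension $N\ge2$ with a
nondegenerate symmetric bilinear form $\langle\ ,\ \rangle$. The method extends the
conormal calculation of \cite[\S5]{DHOST}. For linear sections, the outcome is an
intersection-theoretic counterpart of the general defect formulas in
\cite{AH,MRW1,MRW2}. We prove it in the form that Section~3 needs.

Let $h$ and $\check h$ be the two hyperplane classes on $\PP V\times\PP V$. The
{\em conormal variety} $\Con(Z)$ of an equidimensional cone $Z\subsetneq V$ is the
closure of the set of pairs $([x],[y])$, where $x\neq0$ is a smooth point of $Z$ and
$y\perp T_xZ$. It has pure dimension $N-2$. The {\em polar degrees}
\[
\delta_\ell(Z)=\int_{\Con(Z)}h^\ell\,\check h^{N-2-\ell}
\]
do not depend on the form. They vanish for $\ell\ge\dim Z$, and
$\delta_{\dim Z-1}(Z)=\deg Z$.

Let $X\subsetneq V$ be an irreducible cone on which $\langle x,x\rangle$ is not
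identically zero. Fix a smooth dense open subcone $X^\circ\subset X\setminus\{0\}$,
and set
\[
\cE^\circ=\{(x,w)\in X^\circ\times V:\ w-x\perp T_xX\}.
\]
This variety is smooth, irreducible of dimension $N$, and stable under scaling.
Its closure is denoted by $\cE$. Since $x\in T_xX$, we have
$\langle x,w\rangle=\langle x,x\rangle$ on $\cE$.

To separate the directions of $x$ and $w$ we use the $\PP^1$-bundle
\[
\mathbb B=\{([x:w],[\xi],[\eta])\in\PP(V\oplus V)\times\PP V\times\PP V:\
x\in\C\xi,\ w\in\C\eta\},\qquad p:\mathbb B\to\PP V\times\PP V .
\]
It is the blow-up of $\PP(V\oplus V)$ along $\{x=0\}$ and $\{w=0\}$. Let
$\Gamma\subset\mathbb B$ be the strict transform of $\PP\cE$. It is irreducible of
dimension $N-1$. The equations $x=0$ and $w=0$ define Cartier divisors $D_x$ and
$D_w$ on $\Gamma$. If $H$ is the hyperplane class of $\PP(V\oplus V)$, then
\begin{equation}\label{eq:classes}
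H\,=\,h+D_x\,=\,\check h+D_w .
\end{equation}
We put
\[
E=p_*[D_w]\qquad\text{and}\qquad \gamma_\ell=\int_E h^\ell\,\check h^{N-2-\ell}.
\]
Finally, let $\lin_s$ and $\aff_s$ be the ED degrees of the intersection of $X$ with
a generic linear, respectively affine, subspace of codimension $s$.

\begin{proposition}\label{prop:sections}
For $0\le s\le N-1$ we have
\[
\lin_s=\int_\Gamma h^s\,\check h^{N-1-s}=\sum_{\ell\ge s}\bigl(\delta_\ell(X)-\gamma_\ell\bigr).
\]
For $1\le s\le N-1$ we have
$\aff_s=\lin_s+\delta_{s-1}(X)=\lin_{s-1}+\gamma_{s-1}$.
\end{proposition}

The critical equations involve both a subspace and its orthogonal complement, and
these two cannot be moved independently. The next lemma deals with this. Let
$F\subset\PP V\times\PP V$ be the hypersurface $\langle\xi,\eta\rangle=0$, and let
$\Sigma=\Gamma\cap p^{-1}(F)$. By our hypothesis on $X$, we have $\dim\Sigma\le N-2$.

We use Kleiman's theorem \cite{Kl} in the following form. Suppose that a connected
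algebraic group acts transitively on a complex variety $O$. Let $f:Y\to O$ be a
morphism and $Y'\subset O$ a subvariety. For generic $g$, the scheme $f^{-1}(gY')$ is
empty or has dimension $\dim Y+\dim Y'-\dim O$, and it is smooth if $Y$ and $Y'$ are.

\begin{lemma}\label{lem:boundary}
{\rm(a)} $p_*[D_x]=[\Con(X)]$.

{\rm(b)} $D_x\cup D_w\subset\Sigma$.

{\rm(c)} For a generic flag $K\subset K'\subseteq V$ with $\dim K'=\dim K+1$, the set
$p(\Sigma)$ is disjoint from $\PP K'\times\PP(K^\perp)$.
\end{lemma}

\begin{proof}
(a) Near $\{x=0\}$, the substitution $y=w-x$ induces a local isomorphism of
$\mathbb B$ that is the identity on $\{x=0\}$. It takes $\Gamma$ to the closure of the
set of points $([x:y],[x],[y])$ with $x\in X^\circ$ and $0\ne y\perp T_xX$. This closure
is the $\PP^1$-bundle $p^{-1}(\Con(X))$, on which $x=0$ defines a reduced section.

(b) Since $X$ is a cone, $\Con(X)\subset F$, and so $D_x\subset\Sigma$. A point of $D_w$
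is the limit of a holomorphic arc $(x(\tau),w(\tau))$ that lies in $\cE^\circ$ for
$\tau\ne0$, with $x(0)=\xi\ne0$ and $w(\tau)=\tau^d\eta+\cdots$, where $d\ge1$. Put
$f=\langle x,w\rangle=\langle x,x\rangle$. As $\dot x\in T_xX$, we have
$\dot f=2\langle\dot x,x\rangle=2\langle\dot x,w\rangle$, which has order at least $d$.
Since $f(0)=0$, the order of $f$ exceeds $d$. Hence $\langle\xi,\eta\rangle=0$.

(c) Let $GL(V)$ act on the first factor of $\PP V\times\PP V$ as usual, and on the
second by the inverse adjoint. There are two orbits, $F$ and its complement. For
fixed $\dim K$, the varieties $\PP K'\times\PP(K^\perp)$ are translates of one another.
Each is irreducible of dimension $N-1$ and not contained in $F$, so it meets $F$ in
dimension at most $N-2$. Since $2(N-2)<2N-3=\dim F$, Kleiman's theorem on $F$
gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sections}]
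Let $L$ be a generic linear subspace of codimension $s$, and let $\cL$ be either $L$
or a generic translate $v+L$. By Bertini's theorem, $\cL$ is transversal to $X^\circ$,
and $X^\circ\cap\cL$ is dense in $(X\cap\cL)\setminus\{0\}$. The pairs $(x,u)$ with $x$
critical for $u$ form an affine bundle of total dimension $N$ over the smooth locus
of $X\cap\cL$. So for generic $u$ every nonzero critical point lies in $X^\circ$. A point
$x\in X^\circ\cap\cL$ is critical if and only if $u-x\in(T_xX)^\perp\oplus L^\perp$. The
ED degree is therefore the number of solutions of
\begin{equation}\label{eq:system}
(x,w)\in\cE^\circ,\qquad x\in\cL,\qquad w\in u+L^\perp .
\end{equation}
Put $K=L\cap u^\perp$. Then $K\subset L$ is a generic flag, and $K^\perp=L^\perp+\C u$.

{\em The linear case.} The variety $\PP L\times\PP(K^\perp)$ has class
$h^s\check h^{N-1-s}$. By Lemma~\ref{lem:boundary}(c), its preimage in $\Gamma$ avoids
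$\Sigma$. By Kleiman's theorem on the complement of $F$, this preimage is finite,
reduced and contained in $\PP\cE^\circ$. At each of its points
$\langle x,w\rangle\ne0$, so $w\notin L^\perp$, and exactly one rescaling of $(x,w)$
solves \eqref{eq:system}. Every solution arises in this way. Hence
$\lin_s=\int_\Gamma h^s\check h^{N-1-s}$.

{\em The affine case.} Put $L'=L+\C v$, so that $L\subset L'$ is also a generic flag.
Choose linear forms $\varphi,\psi$ on $V$ with $\varphi(L)=\psi(L^\perp)=0$ and
$\varphi(v)=\psi(u)=1$. Consider the subscheme of $\Gamma$ defined by
\begin{equation}\label{eq:affine}
\xi\in L',\qquad \eta\in K^\perp,\qquad \varphi(x)=\psi(w).
\end{equation}
These are $s-1$ equations of class $h$, then $N-1-s$ of class $\check h$, and one of
class $H$.

We claim that no solution has $\varphi(x)=\psi(w)=0$. Such a solution would have
$x\in L$ and $w\in L^\perp$. It would lie in $\Sigma$: if $x$ or $w$ is zero this is
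Lemma~\ref{lem:boundary}(b), and otherwise it follows from $\langle x,w\rangle=0$. If
$x\ne0$, the solution lies over $\PP L\times\PP(K^\perp)$. If $w\neq0$, it lies over
$\PP L'\times\PP(L^\perp)$. Either case contradicts Lemma~\ref{lem:boundary}(c).

We may thus normalize $\varphi(x)=\psi(w)=1$. This identifies the scheme
\eqref{eq:affine} with the fiber of $\cE\to V/L\oplus V/L^\perp$ over the generic point
$(v,u)$. Source and target have dimension $N$, so that fiber is finite, reduced and
contained in $\cE^\circ$. It is the solution set of \eqref{eq:system}. Hence
\[
\aff_s=\int_\Gamma H\,h^{s-1}\check h^{N-1-s}.
\]

Substituting the two expressions \eqref{eq:classes} for $H$, and using
Lemma~\ref{lem:boundary}(a), we get
$\aff_s=\lin_s+\delta_{s-1}(X)=\lin_{s-1}+\gamma_{s-1}$. Finally $\lin_{N-1}=0$, because
$X\ne V$. Descending induction on $s$ gives the formula for $\lin_s$.
\end{proof}

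To compute $E$ we use affine coordinates. The map $(x,w,t)\mapsto([x:tw],[x],[w])$ is
a principal $(\C^*)^2$-bundle from $(V\setminus\{0\})^2\times\C$ onto
$\mathbb B\setminus\{x=0\}$. The preimage of $\Gamma$ is the closure $\cT$ of
\[
\cT^\circ=\{(x,w,t):\ w\ne0,\ t\ne0,\ (x,tw)\in\cE^\circ\},
\]
and $D_w$ pulls back to the divisor of $t$. Moreover, $p$ maps
$\{w=0\}\subset\mathbb B$ isomorphically onto $\PP V\times\PP V$. Therefore
\begin{equation}\label{eq:divt}
\text{the cycle $E$ is obtained from $\mathrm{div}(t)$ on $\cT$ by projectivizing $x$ and $w$.}
\end{equation}
This is a deformation to the normal cone \cite[Chapter 5]{Fu}. Limits of this kind
are classical in the study of nearby and vanishing cycles; see \cite{Gi}.

\section{Isotropic Matrices}

We return to rectangular or symmetric matrices, with $X=X_r$ and
$\kappa=\min(r,m-r)$. Let $X^\circ$ be the set of matrices of rank exactly $r$.

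\begin{theorem}\label{thm:main}
Let $\cL\subseteq V$ be a generic linear subspace of codimension $s\le N-1$. Then
\[
\ED_\one(\cL_{\le r})\;=\;\sum_{\ell\ge s}\delta_\ell(X_r)\;-\;
\sum_{k=1}^{\kappa}\binom{m-2k}{r-k}\sum_{\ell\ge s}\delta_\ell(Z_k).
\]
For a generic affine subspace of codimension $1\le s\le N-1$, the right-hand side
increases by $\delta_{s-1}(X_r)$. In both cases, $\ED_{\rm gen}(\cL_{\le r})$ is obtained
by deleting the sum over $k$.
\end{theorem}

The statement on generic weights is in \cite[Proposition 3.1 and Corollary 3.2]{OSS}.
The rest follows from Proposition~\ref{prop:sections} and the next result. From now
on the bilinear form is $\langle x,y\rangle=\mathrm{tr}(xy^T)$.

\begin{proposition}\label{prop:cycle}
For the variety $X_r$ and the Frobenius form,
\[
E\;=\;\sum_{k=1}^{\kappa}\binom{m-2k}{r-k}\,[\Con(Z_k)].
\]
\end{proposition}

We first collect some linear algebra. Let $G=O_m(\C)\times O_n(\C)$ act on
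rectangular matrices by left and right multiplication, and let $G=O_m(\C)$ act on
symmetric matrices by conjugation. In both cases $G$ preserves $X_r$ and the form.
The orthogonal complement of the tangent space to the orbit $Gx$ at $x$ is
\[
C(x)=\{y\in V:\ xy^T=yx^T,\ \ x^Ty=y^Tx\}.
\]
The orthogonal complement of the tangent space at $x$ to the manifold of matrices
of the same rank as $x$ is
\begin{equation}\label{eq:normal}
\{y\in V:\ xy^T=0,\ \ x^Ty=0\}.
\end{equation}
Every $y$ in \eqref{eq:normal} has rank at most $m-\rank(x)$.

Let $Z_k^\circ\subset Z_k$ consist of the matrices of rank exactly $k$. Such a matrix is
a sum $\sum_{i=1}^k e_if_i^T$, where $(e_i)$ and $(f_i)$ are bases of isotropic
subspaces. In the symmetric case we can take $f_i=e_i$. By Witt's theorem,
$Z_k^\circ$ is a single $G$-orbit. It is dense in $Z_k$, because every smaller isotropic
subspace lies in one of dimension $k$. So $\Con(Z_k)$ is the closure of the set of
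pairs $([x],[y])$ with $x\in Z_k^\circ$ and $y\in C(x)$. The group $G$ permutes its
irreducible components transitively.

\begin{lemma}\label{lem:support}
We have $E=\sum_{k=1}^\kappa\alpha_k[\Con(Z_k)]$ for some integers $\alpha_k\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, the points of $\cT^\circ$ satisfy
\[
t\,xw^T=xx^T,\qquad t\,x^Tw=x^Tx,\qquad \rank(x)\le r,\qquad \rank(tw-x)\le m-r.
\]
The first two equations imply $w\in C(x)$, since $t\ne0$. All five conditions are
closed, so they hold on $\cT$. At $t=0$ they say that $x\in Z_k^\circ$ for some
$1\le k\le\kappa$, and that $w\in C(x)$. By \eqref{eq:divt}, $E$ is supported on the union
of the varieties $\Con(Z_k)$. These have the same dimension as $E$, and $E$ is
$G$-invariant.
\end{proof}

We shall find $\alpha_k$ by letting $k$ pairs of singular values of $w$ collide. The
following complex form of the Eckart--Young theorem is standard
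(cf.\ \cite{DLOT}).

\begin{lemma}\label{lem:EY}
Suppose that $ww^T$ has $m$ distinct nonzero eigenvalues. Then $(x,w)\in\cE^\circ$ if
and only if $x=\Pi w$, where $\Pi$ is a sum of $r$ spectral projectors of $ww^T$.
\end{lemma}

\begin{proof}
Let $(x,w)\in\cE^\circ$, and let $A$ be the column space of $x$. The columns of $w-x$ lie
in $A^\perp$, and $w$ has rank $m$. Hence $A\oplus A^\perp=\C^m$, and $x=\Pi w$ for the
symmetric projector $\Pi$ onto $A$. The matrix $\Pi ww^T=xw^T=xx^T$ is symmetric, so
$\Pi$ commutes with $ww^T$. It is therefore a sum of $r$ spectral projectors.
Conversely, for such $\Pi$ the matrix $x=\Pi w$ lies in $V$, has rank $r$, and satisfies
$x(w-x)^T=0$ and $x^T(w-x)=0$.
\end{proof}

Fix $k\le\kappa$. Choose isotropic vectors $e,f\in\C^2$ with $e^Tf=1$, and put
$\nu=ee^T$ and $\nu'=ff^T$. The matrices $I,\nu,\nu'$ form a basis of the symmetric
$2\times2$ matrices, and
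\[
(\nu+\varepsilon\nu')^2=\varepsilon I,\qquad
\langle\nu,\nu'\rangle=1,\qquad \langle I,\nu\rangle=\langle I,\nu'\rangle=0 .
\]
Let $S\subset V$ be the $m$-dimensional affine space of block diagonal matrices
\[
w(\sigma,\varepsilon)=\mathrm{diag}\bigl(\sigma_1I+\nu+\varepsilon_1\nu',\ \ldots,\
\sigma_kI+\nu+\varepsilon_k\nu',\ \sigma_{k+1},\ \ldots,\ \sigma_{m-k}\bigr).
\]
There are $k$ blocks of size two and $m-2k$ blocks of size one. Here and below, block
diagonal matrices are padded with $n-m$ zero columns. Let $w_0\in S$ be the point with
$\varepsilon=0$ and $\sigma_j=j$ for all $j$. Let
$x_0=\mathrm{diag}(\nu,\ldots,\nu,0,\ldots,0)\in Z_k^\circ$. The space $S$ is modeled on the
slices of Kostant and Rallis \cite{KR}. We verify directly the one property that we
need.

\begin{lemma}\label{lem:slice}
The space $S$ is transversal to the orbit $Gw_0$ at $w_0$.
\end{lemma}

\begin{proof}
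We must show that no nonzero $y\in C(w_0)$ is orthogonal to $T_{w_0}S$. For
$y\in C(w_0)$ we have
\[
y\,(w_0^Tw_0)=w_0\,y^Tw_0=(w_0w_0^T)\,y .
\]
The $j$th diagonal block of $w_0^Tw_0$ and of $w_0w_0^T$ has the single eigenvalue $j^2$,
and $w_0^Tw_0$ has a further zero block of size $n-m$. Hence $y$ is block diagonal, with
zero padding.

Let $y_j$ be a block of size two, and put $b=jI+\nu$. Then $y_jb=by_j^T$ and
$y_j^Tb=by_j$. Subtracting gives $(y_j-y_j^T)b=-b(y_j-y_j^T)$. Since $b$ and $-b$ have no
common eigenvalue, $y_j$ is symmetric. It then commutes with $\nu$, so it lies in the
span of $I$ and $\nu$. This span pairs nondegenerately with the span of $I$ and $\nu'$,
which is the corresponding block of $T_{w_0}S$. So $y\perp T_{w_0}S$ forces $y_j=0$. It
also forces the blocks of size one to vanish.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cycle}]
We describe the analytic germ of $\cT$ at $(x_0,w_0,0)$.

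{\em Reduction to the slice.} Let $\cT'\subset\cT^\circ$ be the subset where $ww^T$ has $m$
distinct nonzero eigenvalues. It is $G$-invariant, Zariski open and nonempty. As
$\cT^\circ$ is irreducible, $\cT$ is the closure of $\cT'$, also in the classical topology.
By Lemma~\ref{lem:slice}, there is a germ of a submanifold $G'\subset G$ at the identity
such that $G'\times S\to V$ is a local isomorphism at $(1,w_0)$. Then
\[
G'\times(V\times S\times\C)\to V\times V\times\C,\qquad (g,x,w,t)\mapsto(gx,gw,t),
\]
is a local isomorphism at $(1,x_0,w_0,0)$. It identifies $\cT'$ with $G'\times\cT'_S$,
where $\cT'_S$ is the part of $\cT'$ with $w\in S$. Hence it identifies $\cT$ with
$G'\times\overline{\cT'_S}$.

{\em The branches.} For $w=w(\sigma,\varepsilon)$ near $w_0$, the hypothesis of
Lemma~\ref{lem:EY} holds exactly when all $\varepsilon_i\neq0$. The $i$th block of size two
has the eigenvalues $\sigma_i+\tau_i$, where $\tau_i$ runs over the two square roots of
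$\varepsilon_i$. The corresponding spectral projector is
$\frac12\bigl(I+(\nu+\varepsilon_i\nu')/\tau_i\bigr)$. By Lemma~\ref{lem:EY}, the points
$(x,w,t)\in\cT'_S$ are given by $x=t\,\Pi w$, where $\Pi$ selects $r$ of the $m$
eigenvalues.

Suppose that $(x,w,t)$ is close to $(x_0,w_0,0)$. If $\Pi$ selected neither or both of the
eigenvalues in a block of size two, then that block of $x$ would be close to $0$, and
not to $\nu$. So $\Pi$ selects exactly one eigenvalue from each of these $k$ blocks. It
also selects a set $J$ of $r-k$ blocks of size one. The $i$th block of $x$, for $i\le k$,
equals
\begin{equation}\label{eq:block}
z_i\,(\nu+\tau_iI+\tau_i^2\nu'),\qquad\text{where}\quad z_i=\frac{t(\sigma_i+\tau_i)}{2\tau_i}.
\end{equation}
The number $z_i$ is the coefficient of $\nu$ in this block, so it is close to $1$. Solving
for $\tau_i$ gives
\begin{equation}\label{eq:tau}
\tau_i=\frac{t\,\sigma_i}{2z_i-t},\qquad \varepsilon_i=\tau_i^2 .
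\end{equation}
The remaining diagonal entries of $x$ are $t\sigma_j$ for $j\in J$, and $0$ for $j\notin J$.

For each $J$, these formulas express $x$ and $\varepsilon$ as holomorphic functions of the
coordinates $(t,z,\sigma)$ near $t=0$, $z_i=1$, $\sigma_j=j$. Their graph is a smooth germ
$\cT_J$ of dimension $m+1$, on which $t$ is a coordinate. Conversely, every point of
$\cT_J$ with $t\ne0$ lies in $\cT'_S$: by \eqref{eq:tau} we have $\tau_i\ne0$ and
\eqref{eq:block} holds, so Lemma~\ref{lem:EY} applies. Thus the germ of
$\overline{\cT'_S}$ is the union of the $\binom{m-2k}{r-k}$ distinct smooth germs $\cT_J$.

{\em The multiplicity.} On every $\cT_J$, the equation $t=0$ defines the same reduced
germ, namely
\[
x=\mathrm{diag}(z_1\nu,\ldots,z_k\nu,0,\ldots,0),\qquad w=w(\sigma,0).
\]
The order of vanishing of $t$ is additive over the analytic branches of $\cT$. So near
$(x_0,w_0,0)$ the cycle $\mathrm{div}(t)$ equals $\binom{m-2k}{r-k}$ times the class of the
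smooth $N$-dimensional germ
\begin{equation}\label{eq:germ}
\bigl\{\bigl(g\cdot\mathrm{diag}(z_1\nu,\ldots,z_k\nu,0,\ldots,0),\ g\cdot w(\sigma,0)\bigr):\ g\in G'\bigr\}.
\end{equation}
Its points satisfy $x\in Z_k^\circ$ and $w\in C(x)$. It is therefore an open piece of the
conormal bundle of $Z_k^\circ$, which is smooth of dimension $N$. By \eqref{eq:divt} and
Lemma~\ref{lem:support}, we conclude that $\alpha_k=\binom{m-2k}{r-k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the Frobenius form, Proposition~\ref{prop:cycle} gives
$\gamma_\ell=\sum_k\binom{m-2k}{r-k}\delta_\ell(Z_k)$. Now apply
Proposition~\ref{prop:sections}.

For completeness, we check that $D_w$ is empty for the form
$\sum\lambda_{ij}x_{ij}y_{ij}$ with generic $\Lambda$. A point of $D_w$ would give a matrix
$x\ne0$ such that $y=(\lambda_{ij}x_{ij})$ lies in \eqref{eq:normal}. The quadric
$\sum\lambda_{ij}x_{ij}^2=0$ would then contain $[x]$ and be tangent there to a rank
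stratum of $\PP V$. These quadrics have no base point, so Bertini's theorem rules this
out. Hence all $\gamma_\ell$ vanish for generic weights.
\end{proof}

In the rectangular case, $\PP Z_1$ is the Segre product of the isotropic quadrics in
$\PP^{m-1}$ and $\PP^{n-1}$. This is the variety $Z$ of \cite[(3.5)]{OSS}. By
\cite[Corollary 3.2]{OSS}, the sum $\sum_{\ell\ge s}\delta_\ell(Z_1)$ is the generic ED
degree of its generic linear section of codimension $s$. Setting $r=m-1$ in
Theorem~\ref{thm:main} therefore proves the conjecture made there.

\begin{corollary}
For a generic linear subspace $\cL\subseteq\C^{m\times n}$,
\[
\ED_{\rm gen}(\cL_{\le m-1})-\ED_\one(\cL_{\le m-1})=\ED_{\rm gen}(Z_1\cap\cL).
\]
The gap is the same for a generic affine subspace of the same codimension.
\end{corollary}

We also learn exactly when the Frobenius norm has fewer critical points than a
generic weighted norm.

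\begin{corollary}
Let $\cL$ be a generic linear or affine subspace of codimension $s\le N-1$. Then
$\ED_\one(\cL_{\le r})<\ED_{\rm gen}(\cL_{\le r})$ if and only if
$s<\kappa(m+n-2\kappa-1)$ in the rectangular case, and if and only if
$s<\kappa(m-\kappa)$ in the symmetric case.
\end{corollary}

\begin{proof}
The multiplicities in \eqref{eq:intro} are positive, polar degrees are nonnegative,
and $Z_1\subset\cdots\subset Z_\kappa$. So the gap is positive exactly when
$s<\dim Z_\kappa$. The isotropic $k$-planes in $\C^m$ form a variety of dimension
$k(m-k)-\binom{k+1}2$. The matrices with given $k$-dimensional row and column spaces
depend on $k^2$ parameters, or on $\binom{k+1}2$ in the symmetric case. This gives the
stated values of $\dim Z_\kappa$.
\end{proof}

\section{Explicit Formulas}

It remains to compute the polar degrees. We use variables $h$, $a_1,\ldots,a_k$ and
$b_1,\ldots,b_k$, and all indices $i,j$ in the products below run from $1$ to $k$. In
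the rectangular case we define
\begin{align*}
\Phi_k&=\frac1{(k!)^2}\cdot
\frac{\prod_{i\ne j}(a_i-a_j)(b_i-b_j)\ \prod_i(1+a_i)^n(1+b_i)^m}
{\prod_{i,j}(h-a_i-b_j)(1+a_i+b_j)},\\[4pt]
\Psi_k&=\Phi_k\cdot
\frac{\prod_{i\le j}(a_i+a_j)(b_i+b_j)\ \prod_{i<j}(1+h-a_i-a_j)(1+h-b_i-b_j)}
{\prod_{i,j}\bigl(1-(a_i-b_j)^2\bigr)}.
\end{align*}
In the symmetric case there are no variables $b_i$, and we define
\begin{align*}
\Phi_k&=\frac1{k!}\cdot
\frac{\prod_{i\ne j}(a_i-a_j)\ \prod_i(1+a_i)^m}
{\prod_{i\le j}(h-a_i-a_j)\ \prod_{i<j}(1+a_i+a_j)},\\[4pt]
\Psi_k&=\Phi_k\cdot\prod_{i\le j}(a_i+a_j)\ \prod_{i<j}\frac{1+h-a_i-a_j}{1-(a_i-a_j)^2}.
\end{align*}
We expand these functions as power series in the $a_i$ and $b_i$ whose coefficients
are Laurent polynomials in $h$. For such a series $f$, let $\{f\}$ be the coefficient of
$h^{-1}\prod_ia_i^{m-1}b_i^{n-1}$, or of $h^{-1}\prod_ia_i^{m-1}$ in the symmetric case.

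\begin{theorem}\label{thm:coeff}
We have $\delta_\ell(X_r)=\{h^\ell\Phi_r\}$ and $\delta_\ell(Z_k)=\{h^\ell\Psi_k\}$.
Consequently, for a generic linear subspace $\cL$ of codimension $s\le N-1$,
\[
\ED_\one(\cL_{\le r})\;=\;\sum_{\ell=s}^{N-2}\Bigl(\{h^\ell\Phi_r\}
-\sum_{k=1}^{\kappa}\binom{m-2k}{r-k}\{h^\ell\Psi_k\}\Bigr).
\]
For a generic affine subspace with $s\ge1$ one adds $\{h^{s-1}\Phi_r\}$.
\end{theorem}

The polar degrees of $X_r$ are known in other forms \cite{DHOST,Zh1,Zh2}. The point is
the formula for $Z_k$. The tangent space of $Z_k$ at $x$ depends on more than the row
and column spaces of $x$, and we have to control it where the rank drops. We do this
by showing that a natural model of $\Con(Z_k)$ is cut out by the expected number of
equations.

\begin{proof}
We identify $\C^{m\times n}$ with $\C^m\otimes\C^n$. Let $A\subset\C^m$ and $B\subset\C^n$ be
the tautological bundles of rank $k$ on the Grassmannians. Let $a_i$ and $b_i$ be the
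Chern roots of $A^*$ and $B^*$. Projective bundles parametrize lines.

{\em Step 1: a model for $\Con(Z_k)$ in the rectangular case.}
Let $Y=\PP(A\otimes B)$ over the product of the Grassmannians of isotropic $k$-planes.
It is smooth and equidimensional, and it maps to $\PP V$. Its open subset $Y^\circ$ of
matrices of rank $k$ is isomorphic to $\PP Z_k^\circ$. Consider the vector bundles
\[
T=A^\perp\otimes B+A\otimes B^\perp\subset V,\qquad
M=\bigl({\textstyle\bigwedge^2}A\oplus{\textstyle\bigwedge^2}B\bigr)\otimes\cO(h).
\]
The two summands of $T$ meet in $A\otimes B$. A matrix $y$ lies in $T^\perp$ if and only if
$yB\subset A$ and $y^TA\subset B$. For such $y$ and for $x\in A\otimes B$, we have
$yx^T\in A\otimes A$ and $y^Tx\in B\otimes B$. The skew-symmetric parts of these two
matrices define a bundle map $T^\perp\to M$ on $Y$. This is a section of
$M\otimes\cO(\check h)$ on $\PP(T^\perp)\subset Y\times\PP V$. Let $R$ be its zero scheme.

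The restriction map $T^\perp\to\mathrm{Hom}(B,A)\oplus\mathrm{Hom}(A,B)$ is onto. Indeed,
every $y\in A\otimes\C^n$ satisfies $y^TA=0$, while its restriction to $B$ is an arbitrary
map into $A$; the same holds for $\C^m\otimes B$ with the roles exchanged. Now suppose
that $x$ has rank $k-c$, with column space $A_0$ and row space $B_0$. Then
$(yx^T,y^Tx)$ ranges over all of $(A\otimes A_0)\oplus(B\otimes B_0)$. The cokernel of
$T^\perp\to M$ at $[x]$ is therefore isomorphic to
$\bigwedge^2(A/A_0)\oplus\bigwedge^2(B/B_0)$, which has dimension $c(c-1)$.

For $c=0$ the map is onto. Its kernel is $C(x)$: if $y\in C(x)$, then
$yB=\mathrm{im}(yx^T)=\mathrm{im}(xy^T)\subset A$, and likewise $y^TA\subset B$. So over
$Y^\circ$ the scheme $R$ is the projectivized conormal bundle of $\PP Z_k^\circ$. It is
reduced there, and its dimension $N-2$ is the expected one.

For $c>0$, the matrices of rank $k-c$ have codimension $c^2$ in $Y$, while the fiber
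dimension of $R$ goes up by only $c(c-1)$. So the part of $R$ over $Y\setminus Y^\circ$ has
dimension less than $N-2$. Every component of $R$ has at least the expected dimension,
so none lies in that part. Hence $R$ has pure dimension $N-2$, and $[R]$ pushes forward
to $[\Con(Z_k)]$.

{\em Step 2: the symmetric case.}
Take $Y=\PP(S^2A)$ over the isotropic Grassmannian and
$M=\bigwedge^2A\otimes\cO(h)$. Let $T\cong(A\otimes A^\perp)/\bigwedge^2A$ be the image of
$A\otimes A^\perp$ in $V$. Then $T^\perp=\{y\in V:yA\subset A\}$. This maps onto
$\mathrm{End}(A)$, as the matrices $y=ev^T+ve^T$ with $e\in A$ and $v\in\C^m$ show. The skew
part of $yx$ defines a map $T^\perp\to M$. Where $x$ has rank $k-c$, its cokernel has
dimension $\binom c2$, and this locus has codimension $\binom{c+1}2$ in $Y$. The argument
of Step~1 applies.

{\em Step 3: Chern classes.}
The subvariety $\PP(T^\perp)$ of $Y\times\PP V$ is the zero scheme of a regular section of
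$T^*\otimes\cO(\check h)$. Hence the class of $R$ in $Y\times\PP V$ is the top Chern class of
$(T^*\oplus M)\otimes\cO(\check h)$; see \cite[\S14.1]{Fu}. This bundle has rank
$\dim Y+1$, since $\dim R=N-2$. Multiplying by $h^\ell\check h^{N-2-\ell}$ and integrating
over $\PP V$, we obtain
\begin{equation}\label{eq:integral}
\delta_\ell(Z_k)=\int_Y h^\ell\,c(T^*)\,c(M).
\end{equation}
We have $(A^\perp)^*\cong\C^m/A$ and $(B^\perp)^*\cong\C^n/B$. In the rectangular case this
gives
\[
c(T^*)=\frac{\prod_i(1+a_i)^n(1+b_i)^m}{\prod_{i,j}(1+a_i+b_j)\bigl(1-(a_i-b_j)^2\bigr)},
\qquad c(M)=\prod_{i<j}(1+h-a_i-a_j)(1+h-b_i-b_j).
\]
In the symmetric case it gives
\[
c(T^*)=\frac{\prod_i(1+a_i)^m}{\prod_{i<j}(1+a_i+a_j)\bigl(1-(a_i-a_j)^2\bigr)},
\qquad c(M)=\prod_{i<j}(1+h-a_i-a_j).
\]

Three standard rules turn \eqref{eq:integral} into $\{h^\ell\Psi_k\}$.
\begin{itemize}
\item The push-forward of a polynomial in $h$ from $\PP(A\otimes B)$ is the coefficient of
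$h^{-1}$ in its quotient by $\prod_{i,j}(h-a_i-b_j)$. For $\PP(S^2A)$ the divisor is
$\prod_{i\le j}(h-a_i-a_j)$. See \cite[\S3.1]{Fu}.
\item The isotropic Grassmannian has class
$c_{\rm top}(S^2A^*)=\prod_{i\le j}(a_i+a_j)$ in the Grassmannian of $k$-planes in $\C^m$.
\item The integral of a symmetric polynomial $f(a)$ over that Grassmannian is the
coefficient of $\prod_ia_i^{m-1}$ in $\frac1{k!}f(a)\prod_{i\ne j}(a_i-a_j)$. See \cite{Ma}.
\end{itemize}

{\em Step 4: the variety $X_r$.}
Take $k=r$, define $Y$ over the full Grassmannians, and put $M=0$. Let
$T=A\otimes\C^n+\C^m\otimes B$ in the rectangular case, and
$T=(A\otimes\C^m)/\bigwedge^2A$ in the symmetric case. At a matrix of rank $r$, this is the
tangent space of $X_r$. So $\PP(T^\perp)$ maps birationally onto $\Con(X_r)$, and
\eqref{eq:integral} holds for $X_r$. Now $c(T^*)$ is given by the expressions in Step~3
without the factors $1-(a_i-b_j)^2$ or $1-(a_i-a_j)^2$. The first and third rules yield
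$\{h^\ell\Phi_r\}$.

The formulas for the ED degree follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
We evaluate \eqref{eq:integral} for $m=n=4$ and $k=2$. The isotropic planes in $\C^4$ form
two copies of $\PP^1$, and $A\cong\cO(-1)^2$ on each. In the rectangular case $Y$ consists of
four copies of $\PP^1\times\PP^1\times\PP^3$. If $\alpha,\beta,\zeta$ are the hyperplane
classes, then
\[
h=\alpha+\beta+\zeta,\qquad
c(T^*)\,c(M)=(1+\alpha+\beta)^4\bigl((1+\zeta)^2+2\alpha\beta\bigr).
\]
Each copy contributes $(0,12,40,68,56,20)$ to $(\delta_0,\ldots,\delta_5)$. In the
symmetric case $Y$ consists of two copies of $\PP^1\times\PP^2$, with $h=2\alpha+\zeta$ and
$c(T^*)c(M)=(1+6\alpha)(1+\zeta)$. Each copy contributes $(0,6,10,6)$. These are the rows
for $Z_2$ in Examples~\ref{ex:442} and~\ref{ex:sym}. \hfill$\diamondsuit$
\end{example}

When there are few constraints, the formulas simplify.

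\begin{corollary}\label{cor:few}
Put $q=1+2r(m-r)$ in the rectangular case and $q=1+r(m-r)$ in the symmetric case.

{\rm(a)} For a generic affine hyperplane $\cL$, we have
$\ED_\one(\cL_{\le r})=\binom mr\,q$.

{\rm(b)} For a generic linear subspace $\cL$ of codimension $s$, we have
$\ED_\one(\cL_{\le r})\le\binom mr\,q^s$.

{\rm(c)} Let $r=1$ or $r=m-1$, and let $\cL\subset\C^{m\times n}$ be a generic affine subspace
of codimension $1\le s\le n-m+1$. Then
\[
\ED_\one(\cL_{\le r})=\sum_{j\ge0}4^j\binom sj\binom m{j+1}.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:EY} gives $\lin_0=\binom mr$. By Proposition~\ref{prop:sections},
\begin{equation}\label{eq:upward}
\aff_s=\binom mr+\sum_{\ell<s}\gamma_\ell-\sum_{\ell<s-1}\delta_\ell(X_r).
\end{equation}
We first compute $\delta_\ell(Z_1)$. Write $[a^d]$ for the coefficient of $a^d$. In the
symmetric case, Theorem~\ref{thm:coeff} gives
\[
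\delta_\ell(Z_1)=[a^{m-1}]\,(2a)^{\ell+1}(1+a)^m=2^{\ell+1}\binom m{\ell+2}.
\]
In the rectangular case it gives
\[
\delta_\ell(Z_1)=[a^{m-2}]\ \mathop{\rm Res}_{b=0}\
\frac{4\,(a+b)^\ell(1+a)^n(1+b)^m\,db}{b^{\,n-1}(1+a+b)(1-a+b)(1+a-b)} .
\]
Regard $a$ as a small nonzero number. If $\ell\le n-m$, there is no pole at $b=\infty$. The
residues at $b=-1-a$ and $b=-1+a$ are holomorphic at $a=0$ and divisible by $a^{m-1}$, so
they do not contribute. The residue at $b=1+a$ is $-(1+2a)^\ell(2+a)^m$. Hence
\begin{equation}\label{eq:Z1}
\delta_\ell(Z_1)=[a^{m-2}]\,(1+2a)^\ell(2+a)^m\qquad\text{for }\ell\le n-m .
\end{equation}

(a) On the germ \eqref{eq:germ}, the parameters $z_1,\ldots,z_k$ vary freely while $w$ stays
fixed. So for $k\ge2$ the second projection of $\Con(Z_k)$ has positive-dimensional generic
fibers on one component, and hence on all of them. This means that $\delta_0(Z_k)=0$. We
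have just seen that $\delta_0(Z_1)$ equals $2m(m-1)$ in the rectangular case and $m(m-1)$ in
the symmetric case. Now use \eqref{eq:upward} and the identity
$m(m-1)\binom{m-2}{r-1}=r(m-r)\binom mr$.

(b) By Proposition~\ref{prop:sections}, the numbers $\lin_s$ are the bidegrees of
$p_*[\Gamma]$, a multiple of the class of an irreducible subvariety of $\PP V\times\PP V$.
Such bidegrees form a log-concave sequence with no internal zeros. This is a consequence
of the Khovanskii--Teissier inequalities; see \cite{Huh}. Therefore
$\lin_s\le\lin_0\,(\lin_1/\lin_0)^s$. Finally $\lin_1\le\aff_1=q\,\lin_0$.

(c) The dual variety of $X_r$ is $X_{m-r}$, of codimension $r(n-m+r)\ge n-m+1$. Hence
$\delta_\ell(X_r)=0$ for $\ell<n-m$, and the last sum in \eqref{eq:upward} vanishes. Also
$\gamma_\ell=\delta_\ell(Z_1)$. Summing the geometric series in \eqref{eq:Z1}, we find
\[
\aff_s=m+\tfrac12[a^{m-1}]\bigl((1+2a)^s-1\bigr)(2+a)^m
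=\tfrac12[a^{m-1}]\,(1+2a)^s(2+a)^m .
\]
Expanding the product gives the stated sum.
\end{proof}

For $3\times5$ matrices of rank two, part (c) returns the values $15$, $43$ and $87$ found by
Gr\"obner bases in \cite[Table 2.3]{OSS}. Part (b) shows that, for fixed $r$ and $s$, the
number of critical points in the Frobenius norm is $O(m^{r+s})$, uniformly in $n$. For
generic weights and $s<\dim X_r$, that number is at least $\deg X_r$, which is unbounded
as $n$ grows.

\begin{thebibliography}{99}

\bibitem{AH} {\sc P.~Aluffi and C.~Harris}, {\em The Euclidean distance degree of smooth
complex projective varieties}, Algebra Number Theory {\bf 12} (2018) 2005--2032.

\bibitem{DHOST} {\sc J.~Draisma, E.~Horobe\c{t}, G.~Ottaviani, B.~Sturmfels and R.~Thomas},
{\em The Euclidean distance degree of an algebraic variety}, Found. Comput. Math.
{\bf 16} (2016) 99--149.

\bibitem{DLOT} {\sc D.~Drusvyatskiy, H.-L.~Lee, G.~Ottaviani and R.~Thomas}, {\em The
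Euclidean distance degree of orthogonally invariant matrix varieties},
{\tt arXiv:1601.07210}.

\bibitem{Fu} {\sc W.~Fulton}, {\em Intersection Theory}, second edition, Springer, Berlin, 1998.

\bibitem{Gi} {\sc V.~Ginsburg}, {\em Characteristic varieties and vanishing cycles},
Invent. Math. {\bf 84} (1986) 327--402.

\bibitem{Huh} {\sc J.~Huh}, {\em Milnor numbers of projective hypersurfaces and the chromatic
polynomial of graphs}, J. Amer. Math. Soc. {\bf 25} (2012) 907--927.

\bibitem{Kl} {\sc S.~Kleiman}, {\em The transversality of a general translate},
Compositio Math. {\bf 28} (1974) 287--297.

\bibitem{KR} {\sc B.~Kostant and S.~Rallis}, {\em Orbits and representations associated with
symmetric spaces}, Amer. J. Math. {\bf 93} (1971) 753--809.

\bibitem{KST} {\sc K.~Kubjas, L.~Sodomaco and E.~Tsigaridas}, {\em Exact solutions in low-rank
approximation with zeros}, {\tt arXiv:2010.15636}.

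\bibitem{Ma} {\sc S.~Martin}, {\em Symplectic quotients by a nonabelian group and by its maximal
torus}, {\tt arXiv:math/0001002}.

\bibitem{MRW1} {\sc L.~Maxim, J.I.~Rodriguez and B.~Wang}, {\em Defect of Euclidean distance
degree}, {\tt arXiv:1905.06758}.

\bibitem{MRW2} {\sc L.~Maxim, J.I.~Rodriguez and B.~Wang}, {\em Euclidean distance degree defect
of singular projective varieties}, {\tt arXiv:2605.13726}.

\bibitem{OSS} {\sc G.~Ottaviani, P.-J.~Spaenlehauer and B.~Sturmfels}, {\em Exact solutions in
structured low-rank approximation}, SIAM J. Matrix Anal. Appl. {\bf 35} (2014) 1521--1542;
{\tt arXiv:1311.2376}.

\bibitem{Zh1} {\sc X.~Zhang}, {\em Chern classes and characteristic cycles of determinantal
varieties}, {\tt arXiv:1605.05380}.

\bibitem{Zh2} {\sc X.~Zhang}, {\em Characteristic classes of homogeneous essential isolated
determinantal varieties}, {\tt arXiv:2011.12578}.

\end{thebibliography}
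\end{document}
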